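\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{amsfonts}

\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbf{T}}
\newcommand{\ST}{\widehat{S}_{(K)}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Spectral leakage on arbitrary sampling sets]{The spectral leakage of Thomson's multitaper estimator on arbitrary sampling sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The leakage bias of Thomson's multitaper estimator is measured by the $L^1$ distance between its spectral window and an ideal band-pass kernel. Abreu and Romero bounded this distance by $C\log N/K$ for $N$ consecutive observations and $K=\lfloor 2NW\rfloor$ tapers, and And\'en and Romero gave an upper bound for general sampling sets. We determine the distance, up to a remainder of optimal order, for \emph{every} finite sampling set $\Omega\subset\Z^d$ and every convex band in $[-W,W]^d$, $W\le1/4$. At the critical number of tapers it equals $\big((2\log 2)V+O(|\partial\Omega|W^{d-1})\big)/K$, where $V$ is an explicit lattice sum and the implied constant depends only on $d$. A companion formula covers every number of tapers. No limit is taken, nothing is assumed about the shape of $\Omega$, and the remainder contains no logarithm. For a time series with gaps, the main term is a logarithmic energy of the endpoints of the observed blocks.
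\end{abstract}

\maketitle

\section{Introduction}

Let $I=[-1/2,1/2]^d$, and let $z$ be a real, centered, stationary random field on $\Z^d$ with covariance
\[
\mathbb{E}\{z(x)z(y)\}=\int_I e^{2\pi i(x-y)\cdot\xi}S(\xi)\,d\xi .
\]
One wants to estimate the \emph{spectrum} $S$ from the values of $z$ on a \emph{sampling set} $\Omega\subset\Z^d$ with $N$ points. Classically, $d=1$ and $\Omega=\{0,\dots,N-1\}$. Often, however, the observer does not choose $\Omega$: time series have gaps \cite{Chave}, and images may be usable only outside a mask \cite{AnR}.

Thomson's multitaper method \cite{Thomson}, carried over to irregular samples by Bronez \cite{Bronez}, depends on an integer $K$ and on a \emph{band} $B\subset I$, classically $[-W,W]$. The tapers $v^{(0)},\dots,v^{(N-1)}$ are orthonormal eigenvectors of the matrix
\[
\TT=\Big(\int_B e^{2\pi i(x-y)\cdot\xi}\,d\xi\Big)_{x,y\in\Omega},
\]
with eigenvalues $\lambda_0\geq\dots\geq\lambda_{N-1}$ in $[0,1]$. The estimator is
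\[
\ST(\xi)=\frac1K\sum_{k=0}^{K-1}\Big|\sum_{x\in\Omega}z(x)v^{(k)}_xe^{-2\pi ix\cdot\xi}\Big|^2 .
\]
Its mean is the convolution of $S$ with the \emph{spectral window} $\frac1K\rho_K$, where
\[
\rho_K(\xi)=\sum_{k=0}^{K-1}|U_k(\xi)|^2,\qquad
U_k(\xi)=\sum_{x\in\Omega}v^{(k)}_xe^{-2\pi ix\cdot\xi}.
\]
The window is meant to imitate the flat kernel $\frac{1}{|B|}\one_B$, and the discrepancy between the two is the \emph{spectral leakage}.

For consecutive observations and $K=\lfloor2NW\rfloor$, Abreu and Romero \cite[Theorem 1]{AR} proved that
\begin{equation}\label{eq_AR}
\norm{\frac1K\rho_K-\frac1{2W}\one_{[-W,W]}}_{L^1(I)}\lesssim\frac{\log N}{K}.
\end{equation}
The eigenvalue bounds of Karnik, Romberg and Davenport \cite{KRD1} allow one to replace $\log N$ by $\log(2+NW)$. For a general sampling set, let $|\partial\Omega|$ be the number of pairs of neighboring lattice points with one point in $\Omega$ and the other outside. When $B$ is a cube of side $2W$ and $K$ is the critical number $N|B|$, And\'en and Romero \cite[Theorem 4.2]{AnR} bounded the same distance by a multiple of
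\begin{equation}\label{eq_AnR}
\frac{|\partial\Omega|W^{d-1}}{K}\Big(1+\log\frac{N}{|\partial\Omega|}\Big).
\end{equation}
These are upper bounds, and sets with the same size and perimeter can leak very different amounts. We show that the leakage is determined by one number,
\[
V:=\trace(\TT-\TT^2)=\sum_{x\in\Omega}\ \sum_{y\in\Z^d\setminus\Omega}\big|\widehat{\one_B}(x-y)\big|^2 ,
\]
which can be computed without solving any eigenvalue problem.

\begin{theorem}[Spectral leakage formula]\label{th_main}
Let $\Omega\subset\Z^d$ be any set of $N\geq1$ points, and let $B\subseteq[-W,W]^d$ be a compact convex set with nonempty interior, where $0<W\leq1/4$. If $d=1$ and $B=[-W,W]$, any $0<W<1/2$ is allowed. Then, for every integer $0\leq K\leq N$,
\begin{equation}\label{eq_allK}
\norm{\rho_K-N\one_B}_{L^1(I)}
=2V\log\Big(2\cosh\frac{K-N|B|}{2V}\Big)+O\big(|\partial\Omega|W^{d-1}\big).
\end{equation}
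In particular, if $K=\lfloor N|B|\rfloor\geq1$,
\begin{equation}\label{eq_crit}
\norm{\frac1K\rho_K-\frac1{|B|}\one_B}_{L^1(I)}
=2\log2\cdot\frac VK+O\Big(\frac{|\partial\Omega|W^{d-1}}{K}\Big).
\end{equation}
The implied constants depend only on $d$.
\end{theorem}

We will also check that
\begin{equation}\label{eq_Vbound}
V\lesssim|\partial\Omega|W^{d-1}\log\Big(2+\frac{NW}{|\partial\Omega|}\Big).
\end{equation}
Thus \eqref{eq_crit} contains \eqref{eq_AR} and, for $W\leq1/4$, a bound of the form \eqref{eq_AnR}. The logarithms in those bounds come entirely from the explicit main term. The order of the remainder cannot be lowered (Remark \ref{rem_sharp}). For time series, the main term has a closed form.

\begin{corollary}[Time series with gaps]\label{cor_gaps}
Let $a_1<\dots<a_{2m}$ be integers, and let $\Omega=\Z\cap\bigcup_{i=1}^m[a_{2i-1},a_{2i})$. Let $B=[-W,W]$ with $0<W<1/2$, and set $W_*=\min\{W,\frac12-W\}$. If $K=\lfloor2NW\rfloor\geq1$, then
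\begin{multline}\label{eq_gaps}
\norm{\frac1K\rho_K-\frac1{2W}\one_{[-W,W]}}_{L^1(I)}\\
=\frac{2\log2}{\pi^2K}\sum_{i<j}(-1)^{i+j+1}\log\big(1+W_*(a_j-a_i)\big)+O\Big(\frac mK\Big),
\end{multline}
with an absolute implied constant.
\end{corollary}

The setting of \eqref{eq_AR} is $m=1$. There the leading constant is the one predicted by the classical eigenvalue asymptotics \cite{Slepian,LW}. For general $m$, the error in \eqref{eq_gaps} is linear in the number of blocks, whatever the lengths of the blocks and of the gaps.

The closest earlier results with sharp constants concern two \emph{fixed} sets in $\R^d$, one of which is dilated by a factor $R\to\infty$. In that limit, traces of functions of the concentration operator have a second term of order $R^{d-1}\log R$, with error $o(R^{d-1}\log R)$. This is due to Landau and Widom \cite{LW} for unions of intervals (with error $O(1)$ for each fixed polynomial), and to Sobolev \cite{Sobolev} for piecewise smooth sets. Fournais, Dam Larsen, Seiringer and Solovej extended it to sets of finite perimeter; see Kulikov and Dam Larsen \cite[Section 1.5]{KDL}, who also treat very rough test functions. The resulting asymptotic proportionality between such traces and $V$ is familiar in the physics of free fermions \cite{CMV}. These limits give no information on an individual sampling set, or on families whose shape changes with $N$. Non-asymptotic results for general sets, such as \cite{AnR,MRS,HIM}, are upper bounds. To our knowledge, Theorem \ref{th_main} is the first formula for the leakage whose error is uniform over all sampling sets.

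The proof uses several known ideas. As in \cite{AR}, the $L^1$ distance is expressed through a sum of eigenvalues. The reduction to half-spaces goes back to Widom \cite{Widom} and Sobolev \cite{Sobolev}. For a half-space band the concentration operator can be diagonalized explicitly \cite{KP,Rosenblum,CH}, and we estimate its spectral density by Zygmund's argument for the exponential integrability of conjugate functions \cite[Chapter VII]{Zygmund}. We pass from polynomials to non-smooth test functions by one-sided approximation, as in the Tauberian method of Freud \cite{Freud} and Ganelius \cite{Ganelius}. The new estimates are Lemmas \ref{lem_half} and \ref{lem_comp}, in which the sampling set enters only through its perimeter. They allow us to flatten the boundary of the band while leaving the sampling set untouched.

\section{Proof of the main result}

We write $\widehat f(\zeta)=\int f(x)e^{-2\pi ix\cdot\zeta}dx$ and $\Delta_hf=f(\cdot+h)-f$, and denote the symmetric difference of sets by $\triangle$. Unless stated otherwise, the constants in $\lesssim$ and $O(\cdot)$ depend only on $d$.

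\subsection{Concentration operators}

Let $X\subset\R^d$ be a finite union of bounded parallelepipeds. We measure its perimeter by
\[
p(X):=\sup_{h\neq0}\frac{|X\triangle(X+h)|}{|h|}.
\]
Let $P$ be multiplication by $\one_X$. For a measurable $G\subseteq\R^d$, let $Q_G$ be the Fourier multiplier with symbol $\one_G$, and let $T_G:=PQ_GP$, acting on $L^2(X)$. If $B$ is bounded, then $T_B$ is trace class and
\begin{equation}\label{eq_Vcont}
\begin{aligned}
\trace(T_B-T_B^2)&=\int|\widehat{\one_B}(h)|^2\,|X\setminus(X+h)|\,dh\\
&=\int|\widehat{\one_X}(\zeta)|^2\,|B\setminus(B+\zeta)|\,d\zeta .
\end{aligned}
\end{equation}
When $|\zeta|\geq r$, the average of $|e^{2\pi ih\cdot\zeta}-1|^2$ over $|h|\leq1/r$ is $\gtrsim1$. Hence, for $f\in L^2(\R^d)$ and $r>0$,
\begin{equation}\label{eq_tail}
\int_{|\zeta|\geq r}|\widehat f|^2\lesssim\sup_{|h|\leq1/r}\norm{\Delta_hf}_2^2,
\qquad\text{and so}\qquad
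\int_{|\zeta|\geq r}|\widehat{\one_X}|^2\lesssim\frac{p(X)}r .
\end{equation}

\subsection{Regular bands}

For a Lipschitz function $\gamma$ on $\R^{d-1}$ and almost every $y$, set
\[
\beta(y,R):=\sup_{|h|\leq R}|\gamma(y+h)-\gamma(y)-\nabla\gamma(y)\cdot h| .
\]
Let $M\geq1$ and $0<\alpha\leq1$. We call a compact set $B\subseteq\{|\xi|\leq M\}$ \emph{$(M,\alpha)$-regular} if each point of $\partial B$ is the origin of an orthonormal coordinate system $\xi=(y,\xi_d)$ with the following property. In the ball $\{|\xi|<1/M\}$, the set $B$ coincides with $\{\xi_d\geq\gamma(y)\}$, where $\gamma$ is $M$-Lipschitz on $\R^{d-1}$ and
\begin{equation}\label{eq_beta}
\int_{|y|\leq1}\beta(y,R)\,dy\leq MR^{1+\alpha},\qquad0<R\leq1 .
\end{equation}
For $d=1$ there is no variable $y$, and $\beta=0$.

For $t,\lambda\in[0,1]$, define
\[
f_t(\lambda):=\min\{(1-t)\lambda,\ t(1-\lambda)\},\qquad
\mathcal{E}(t):=-t\log t-(1-t)\log(1-t).
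\]
The next lemma carries the weight of the argument. It is proved in the Appendix.

\begin{lemma}\label{lem_key}
Let $X$ be a finite union of bounded parallelepipeds and let $B$ be $(M,\alpha)$-regular. Then
\[
\sup_{0\leq t\leq1}\abs{\trace f_t(T_B)-\mathcal{E}(t)\trace(T_B-T_B^2)}\leq C\,p(X),
\]
where $C$ depends only on $d$, $M$ and $\alpha$.
\end{lemma}

\begin{lemma}\label{lem_convex}
A compact convex set $B$ with $\{|\xi|\leq1\}\subseteq B\subseteq\{|\xi|\leq d\}$ is $(M,1)$-regular, with $M$ depending only on $d$.
\end{lemma}

\begin{proof}
Take a boundary point as origin, with axes such that the center of the two balls is $(0,a)$, where $a\geq1$. For $|y|\leq1$ we have $(y,a)\in B$. The function $\gamma(y)=\min\{\xi_d:(y,\xi_d)\in B\}$ is convex on this ball, with values in $[a-d,a]$. So it is $2d$-Lipschitz on $\{|y|\leq1/2\}$, and we extend it from there to a convex $2d$-Lipschitz function on $\R^{d-1}$. In $\{|\xi|<1/2\}$, the set $B$ is the epigraph of $\gamma$.

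The function $h\mapsto\gamma(y+h)-\gamma(y)-\nabla\gamma(y)\cdot h$ is convex and non-negative. The ball $\{|h|\leq R\}$ lies in the convex hull of the points $\pm R'\mathbf e_i$, where $R'=\sqrt d\,R$ and the $\mathbf e_i$ are the coordinate vectors. Therefore
\[
\beta(y,R)\leq\sum_{i=1}^{d-1}\big(\gamma(y+R'\mathbf e_i)-2\gamma(y)+\gamma(y-R'\mathbf e_i)\big).
\]
The integral of the $i$-th term over $y_i\in[-1,1]$ is the difference of the integrals of $\Delta_{R'\mathbf e_i}\gamma=O(R)$ over two intervals of length $R'$. It is thus $O(R^2)$, which gives \eqref{eq_beta}.
\end{proof}

\subsection{From the lattice to the continuum}

\begin{lemma}\label{lem_transfer}
Let $B\subseteq[-1/4,1/4]^d$ and $X=\Omega+I$. Then $p(X)\leq|\partial\Omega|$, and for every $1$-Lipschitz function $f$ on $[0,1]$ with $f(0)=0$,
\[
\abs{\trace f(\TT)-\trace f(T_B)}\lesssim|B|\,|\partial\Omega| .
\]
\end{lemma}

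\begin{proof}
The first claim holds because the total variation of $\one_X$ is $|\partial\Omega|$.

Let $\sigma(\zeta)=\sum_{x\in\Omega}e^{-2\pi ix\cdot\zeta}$ and $s(u)=\sin(\pi u)/(\pi u)$. The nonzero eigenvalues of $\TT$ and $T_B$ are those of the positive operators on $L^2(B)$ with kernels $\sigma(\xi-\eta)$ and $\widehat{\one_X}(\xi-\eta)$, respectively. We have $\widehat{\one_X}(\zeta)=\sigma(\zeta)\prod_js(\zeta_j)$ and
\[
1-\prod_{j=1}^ds(\zeta_j)=\sum_{j=1}^d(1-e^{-2\pi i\zeta_j})\,m_j(\zeta),\qquad
m_j(\zeta)=\frac{1-s(\zeta_j)}{1-e^{-2\pi i\zeta_j}}\prod_{l<j}s(\zeta_l).
\]
Each $m_j$ is smooth on $(-1,1)^d$. On $I\supseteq B-B$ it therefore agrees with the Fourier transform of a fixed Schwartz function. The trigonometric polynomial $(1-e^{-2\pi i\zeta_j})\sigma(\zeta)$ has at most $|\partial\Omega|$ nonzero coefficients, each equal to $\pm1$. So the difference of the two kernels is $\widehat\mu(\xi-\eta)$, for some $\mu$ with $\norm{\mu}_{L^1}\lesssim|\partial\Omega|$.

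This kernel is the integral, against $\mu(x)\,dx$, of the rank-one kernels $e^{-2\pi ix\cdot(\xi-\eta)}$, which have trace norm $|B|$. Its trace norm is thus $\lesssim|B||\partial\Omega|$. We conclude by the Lidskii inequality $\sum_k|\lambda_k(A)-\lambda_k(A')|\leq\trace|A-A'|$ for the ordered eigenvalues of positive trace class operators \cite[Chapter 1]{Simon}.
\end{proof}

\subsection{Proof of Theorem \ref{th_main}}

A nonzero trigonometric polynomial cannot vanish on $B$ or on $I\setminus B$. Hence $0<\lambda_k<1$ and $V>0$.

\textbf{Step 1}. We have $0\leq\rho_K\leq\rho_N=N$, $\int_I|U_k|^2=1$ and $\int_B|U_k|^2=\lambda_k$. Integrating separately over $B$ and $I\setminus B$,
\begin{equation}\label{eq_exact}
\norm{\rho_K-N\one_B}_{L^1(I)}=N|B|+K-2\sum_{k=0}^{K-1}\lambda_k .
\end{equation}
For every $t\in[0,1]$ we have $\sum_{k<K}\lambda_k\leq Kt+\sum_k(\lambda_k-t)_+$, with equality when $t$ separates the first $K$ eigenvalues from the rest. Since $(\lambda-t)_+=(1-t)\lambda-f_t(\lambda)$ and $\trace\TT=N|B|$, it follows that
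\begin{equation}\label{eq_dual}
\norm{\rho_K-N\one_B}_{L^1(I)}=\max_{0\leq t\leq1}\big\{(1-2t)(K-N|B|)+2\trace f_t(\TT)\big\}.
\end{equation}

\textbf{Step 2}. We claim that
\begin{equation}\label{eq_disc}
\sup_{0\leq t\leq1}\abs{\trace f_t(\TT)-\mathcal{E}(t)V}\lesssim|\partial\Omega|W^{d-1}.
\end{equation}
Suppose first that $W\leq1/4$, and let $X=\Omega+I$. By John's ellipsoid theorem \cite{John}, $B=AB_0+b$, where $A$ is an invertible matrix and $B_0$ is as in Lemma \ref{lem_convex}. Comparing diameters gives $\norm{A}\leq\sqrt d\,W$. A modulation and a linear change of variables show that the concentration operators of the pairs $(X,B)$ and $(A^{\top}X,B_0)$ are unitarily equivalent. Moreover,
\[
p(A^{\top}X)\leq|\det A|\,\Vert A^{-1}\Vert\,p(X)\leq\norm{A}^{d-1}p(X)\lesssim W^{d-1}|\partial\Omega| .
\]
We apply Lemma \ref{lem_key} to $(A^\top X,B_0)$, and Lemma \ref{lem_transfer} to $f_t$ and to $\lambda(1-\lambda)$. This gives \eqref{eq_disc}.

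Now let $d=1$ and $B=[-W,W]$ with $W>1/4$. Conjugation by the diagonal matrix $((-1)^x)_{x\in\Omega}$ turns $1-\TT$ into the matrix associated with $\frac12-W$. So $V$ is the same for $W$ and $\frac12-W$. As $f_t(1-\lambda)=f_{1-t}(\lambda)$ and $\mathcal{E}(1-t)=\mathcal{E}(t)$, \eqref{eq_disc} follows from the previous case.

\textbf{Step 3}. For real $a$, the maximum of $(1-2t)a+\mathcal{E}(t)$ over $[0,1]$ is $\log(2\cosh a)$, attained at $t=1/(1+e^{2a})$. With $a=(K-N|B|)/(2V)$, formulas \eqref{eq_dual} and \eqref{eq_disc} yield \eqref{eq_allK}.

Let $K=\lfloor N|B|\rfloor\geq1$. Then $\Vert(N-K/|B|)\one_B\Vert_{L^1}<1$. Since $0\leq\log\cosh a\leq|a|$, the main term of \eqref{eq_allK} differs from $2V\log2$ by less than $1$. Both errors can be absorbed in the remainder, because the isoperimetric inequality $|\partial\Omega|\geq N^{(d-1)/d}$ and the bound $N(2W)^d\geq1$ give $|\partial\Omega|W^{d-1}\geq2^{1-d}$. Dividing by $K$ proves \eqref{eq_crit}. \qed

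\medskip
To verify \eqref{eq_Vbound}, we may assume $W\leq1/4$, by the symmetry in Step 2. By convexity, $|B\setminus(B+\zeta)|\lesssim W^{d-1}\min\{|\zeta|,W\}$. So \eqref{eq_Vcont} and \eqref{eq_tail} give
\[
\trace(T_B-T_B^2)\lesssim W^{d-1}\int_0^W\min\Big\{N,\frac{|\partial\Omega|}r\Big\}\,dr,
\]
and \eqref{eq_Vbound} follows from Lemma \ref{lem_transfer}.

\begin{remark}\label{rem_sharp}
Let $B=[-1/4,1/4]^d$, let $\Omega\subset(2\Z)^d$, and suppose that $K=2^{-d}N$ is an integer. Then $\TT$ is $2^{-d}$ times the identity, $V=(1-2^{-d})K$, and \eqref{eq_exact} equals $2V$. The remainder in \eqref{eq_allK} is $2(1-\log2)V$, a fixed positive multiple of $|\partial\Omega|=2dN$. Hence it cannot be replaced by $o(|\partial\Omega|W^{d-1})$ as $K\to\infty$.
\end{remark}

\begin{remark}
Convexity served only to make the constants independent of the band. The same proof gives Theorem \ref{th_main} for $B=WB_0$, $W\leq1/4$, whenever $B_0\subseteq[-1,1]^d$ is a nonempty regular set, for instance one with $C^{1,\alpha}$ boundary. The constants then depend on $B_0$, but not on $\Omega$, $W$ or $K$.
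\end{remark}

\subsection{Proof of Corollary \ref{cor_gaps}}

Here $|\partial\Omega|=2m$. By \eqref{eq_crit}, it suffices to show that the sum in \eqref{eq_gaps} is $\pi^2V+O(m)$. By symmetry we may assume $W=W_*$.

Let $X=\Omega+I$ and $\omega(h)=|X\setminus(X+h)|$. This function is $m$-Lipschitz, vanishes at $0$, and is constant for large $h$. On $(0,\infty)$, its second derivative is the measure $\sum_{i<j}(-1)^{i+j}\delta_{a_j-a_i}$. Two integrations by parts give
\begin{equation}\label{eq_energy}
\sum_{i<j}(-1)^{i+j+1}\log\big(1+W(a_j-a_i)\big)=\int_0^\infty\frac{\omega(h)}{(h+1/W)^2}\,dh .
\end{equation}
On the other hand, by Lemma \ref{lem_transfer} and \eqref{eq_Vcont},
\[
\pi^2V=\int_0^\infty\omega(h)\,\frac{1-\cos4\pi Wh}{h^2}\,dh+O(m).
\]
Since $\omega(h)\leq mh$, the range $h\leq1/W$ contributes $O(m)$ to both integrals. On the range $h\geq1/W$, replacing $(h+1/W)^{-2}$ by $h^{-2}$ costs $O(m)$. The cosine term also contributes $O(m)$ there, by an integration by parts and the bound $|(\omega(h)/h^2)'|\leq3m/h^2$. \qed

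\section{Conclusion}

Suppose that $B=-B$, that the tapers are real, and that $K=\lfloor N|B|\rfloor\geq1$. The difference between the spectral window and the flat kernel is then even and has mean zero. So \eqref{eq_crit} gives the worst-case leakage bias:
\[
\sup_{0\leq S\leq1}\norm{\mathbb{E}\{\ST\}-S*\frac{1}{|B|}\one_B}_\infty
=\log2\cdot\frac VK+O\Big(\frac{|\partial\Omega|W^{d-1}}K\Big).
\]
For comparison, the eigenvalue-weighted window $\widetilde\rho=\sum_{k=0}^{N-1}\lambda_k|U_k|^2$ satisfies $\norm{\widetilde\rho-N\one_B}_{L^1(I)}=2V$, by the computation that led to \eqref{eq_exact}. Whenever $V$ dominates the remainder, plain averaging leaks less by the factor $\log2$, regardless of the geometry.

It is common to reduce leakage by discarding tapers, at the price of a larger variance \cite{KRD2}. By \eqref{eq_allK} and \eqref{eq_exact}, the energy left outside the band is
\[
\int_{I\setminus B}\rho_K=V\log\big(1+e^{(K-N|B|)/V}\big)+O\big(|\partial\Omega|W^{d-1}\big).
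\]
Discarding $sV$ tapers therefore lowers this energy from $V\log2$ to $V\log(1+e^{-s})$, up to the remainder. Once the main term falls below $|\partial\Omega|W^{d-1}$, the formula provides only an upper bound.

Finally, the cost of missing data can be read off from \eqref{eq_energy}. Let $W\leq1/4$, and let $\Omega$ consist of $m$ blocks of length $L$, separated by gaps of length $\Gamma\leq L$. Then $\omega(h)=mh$ for $0\leq h\leq\Gamma$, and $\omega(h)=\min\{h,N\}+O(m\Gamma)$ for $h\geq\Gamma$. The distance in \eqref{eq_gaps} becomes
\[
\frac{2\log2}{\pi^2K}\Big(\log(1+NW)+(m-1)\log(1+\Gamma W)+O(m)\Big).
\]

\section{Appendix}

Throughout, $X$ is a finite union of bounded parallelepipeds, $p=p(X)$, and
\[
e_\eta(x):=e^{2\pi i\eta\cdot x}\one_X(x).
\]

\subsection{Local spectral measures}

For a measurable $G\subseteq\R^d$ and $\eta\in\R^d$, we define a positive measure $\nu^G_\eta$ on $[0,1]$ by
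\[
\nu_\eta^G(g):=\big\langle T_G(1-T_G)g(T_G)e_\eta,e_\eta\big\rangle,\qquad g\in C[0,1].
\]
It does not change if $G$ and $\eta$ are translated by the same vector. Replacing $G$ by its complement amounts to replacing $g(\lambda)$ by $g(1-\lambda)$. By \eqref{eq_tail},
\begin{equation}\label{eq_far}
\norm{Q_Ge_\eta}_2^2=\int_G|\widehat{\one_X}(\zeta-\eta)|^2d\zeta\lesssim\frac p{\dist(\eta,G)} .
\end{equation}
Since $\lambda(1-\lambda)\leq\min\{\lambda,1-\lambda\}$, this implies
\begin{equation}\label{eq_mass}
\nu_\eta^G(1)\leq\min\big\{\norm{Q_Ge_\eta}_2^2,\norm{Q_{G^c}e_\eta}_2^2\big\}\lesssim\frac p{\dist(\eta,\partial G)} .
\end{equation}
If $B$ is bounded, we expand in eigenfunctions of $T_B$ and apply Plancherel's theorem to each of them, obtaining
\begin{equation}\label{eq_trace}
\trace\big[T_B(1-T_B)g(T_B)\big]=\int_{\R^d}\nu^B_\eta(g)\,d\eta .
\end{equation}
We also set
\[
u(\lambda):=\log\frac\lambda{1-\lambda},\qquad
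\norm{g}_*:=\int_0^1|g(\lambda)|\,(1+|u(\lambda)|)\,d\lambda .
\]

\subsection{Integral kernels for a half-space}

Let $n$ be a unit vector and let $H=\{\zeta:\zeta\cdot n\geq0\}$. Modulations orthogonal to $n$ commute with $T_H$. Hence $\nu^H_\eta$ depends only on $\delta=\eta\cdot n$, and we denote it by $\nu_\delta$. On average over $\delta$, this measure is close to a multiple of Lebesgue measure.

\begin{lemma}\label{lem_half}
Let $g\in C[0,1]$.

\textup{(a)} If $\int_0^1g=0$ and $\psi\in C_c^\infty(\R)$, then
\[
\abs{\int_\R\psi(\delta)\nu_\delta(g)\,d\delta}\lesssim p\,\Vert\widehat\psi\Vert_{L^1}\norm{g}_* .
\]

\textup{(b)} If $g\geq0$, $r>0$ and $0<c\leq1$, then
\[
\int_{cr\leq|\delta|\leq2r}\nu_\delta(g)\,d\delta\leq C\,p\norm{g}_*,
\]
where $C$ depends only on $d$ and $c$.
\end{lemma}

\begin{proof}
On each line parallel to $n$, the operator $Q_H$ acts as $Q=\frac12(1+i\mathcal H)$, where $\mathcal Hf(x)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{f(y)}{x-y}dy$. The line meets $X$ in a finite union $Y$ of bounded intervals. In Steps 1 and 2 we work on one line, so that $P$, $T=PQP$, $e_\delta$ and $\nu_\delta$ refer to $Y$. Put $Z=\frac12\mathcal H\one_Y$.

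\textbf{Step 1}. We show that, for every $h\in\R$,
\begin{equation}\label{eq_zyg}
\int_{Y\cap(Y-h)}\big(\cosh(\pi\Delta_hZ)-1\big)\,dy\leq|Y\triangle(Y+h)| .
\end{equation}
The step function $\phi=\Delta_h\one_Y$ takes values in $\{-1,0,1\}$. The function $F(w)=\frac i\pi\int\frac{\phi(y)}{w-y}dy$ is analytic in the upper half-plane, has boundary values $\phi+i\mathcal H\phi$, and is $O(1/|w|)$ at infinity. The jumps of $\phi$ have size at most $2$. Near a jump point $a$ we therefore have $|\operatorname{Im}F(w)|\leq\frac2\pi\log\frac1{|w-a|}+O(1)$.

Let $0<\theta<\pi/2$. Then $\cos(\theta F)-1$ is $O(|w|^{-2})$ at infinity and $O(|w-a|^{-2\theta/\pi})$ near $a$. (These constants depend on $\phi$ and play no further role.) By Cauchy's theorem, its integral over $\R$ vanishes. Taking real parts,
\[
\int_\R\big(\cos(\theta\phi)\cosh(\theta\mathcal H\phi)-1\big)\,dy=0 .
\]
The integrand is at least $-1$ where $\phi\neq0$, so
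\[
\int_{\{\phi=0\}}\big(\cosh(\theta\mathcal H\phi)-1\big)\,dy\leq|\{\phi\neq0\}| .
\]
Now $\phi=0$ on $Y\cap(Y-h)$, and $\frac\pi2\mathcal H\phi=\pi\Delta_hZ$. Letting $\theta\uparrow\pi/2$ gives \eqref{eq_zyg}.

Since $|\sinh v|\leq(\cosh v-1)+\sqrt{2(\cosh v-1)}$, we also get
\begin{equation}\label{eq_sinh}
\int_{Y\cap(Y-h)}|\sinh(\pi\Delta_hZ)|\,dy\leq|Y\triangle(Y+h)|+\sqrt{2|Y|\,|Y\triangle(Y+h)|}.
\end{equation}

\textbf{Step 2}. Write $\tau=Z(x)-Z(y)$. We claim that
\begin{equation}\label{eq_density}
\nu_\delta(g)=\iint_{Y\times Y}e^{-2\pi i\delta(x-y)}\,\frac{\sinh\pi\tau}{2\pi^2(x-y)}\int_0^1g(\lambda)e^{i\tau u(\lambda)}d\lambda\ dx\,dy .
\end{equation}
The integral converges absolutely by \eqref{eq_sinh}. This formula is a version of the known diagonalization of $T$ \cite{KP,Rosenblum,CH}; we include a short derivation.

For real $s\neq0$, let $a_\pm=\exp\big(s(\frac12\one_Y\pm iZ)\big)$. The functions $a_+$ and $a_+^{-1}$ extend to bounded analytic functions on the upper half-plane, so they preserve the range of $Q$. Likewise, $a_-$ and $a_-^{-1}$ preserve the range of $Q^\perp=1-Q$. Since $a_+a_-=1+(e^s-1)\one_Y$, the operator
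\[
1+(e^s-1)PQ=a_-\big(a_+Q+a_-^{-1}Q^\perp\big)
\]
has the inverse
\[
\big(a_+^{-1}Q+a_-Q^\perp\big)a_-^{-1}=1+(e^{-s}-1)Pa_-Qa_-^{-1}.
\]
Both operators preserve $L^2(Y)$. On that space we obtain
\[
\big(1+(e^s-1)T\big)^{-1}=1+(e^{-s}-1)e^{-isZ}Te^{isZ},
\]
or equivalently
\[
T(1-T)r_s(T)=e^{-isZ}Te^{isZ}-T,\qquad r_s(\lambda):=\frac{e^s-1}{1+(e^s-1)\lambda}.
\]
The right-hand side has the kernel $\frac i{2\pi}\frac{e^{-is\tau}-1}{x-y}$, which is integrable on $Y\times Y$ by \eqref{eq_sinh}.

Let $\Lambda(u)=1/(1+e^{-u})$, the inverse function of $u(\lambda)$. The beta integral gives $\int_\R\Lambda'(u)e^{i\tau u}du=\pi\tau/\sinh\pi\tau$. Consequently,
\[
\int_0^1r_s(\lambda)e^{i\tau u(\lambda)}d\lambda
=\int_\R\big(\Lambda(u+s)-\Lambda(u)\big)e^{i\tau u}du
=\frac{i\pi(e^{-is\tau}-1)}{\sinh\pi\tau}.
\]
This proves \eqref{eq_density} for $g=r_s$. Both sides of \eqref{eq_density} are bounded functionals on $C[0,1]$. A measure that annihilates every $r_s$ has vanishing moments, as one sees by expanding in powers of $e^s-1$. So \eqref{eq_density} holds for all $g$.

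\textbf{Step 3}. We return to $\R^d$, define $Z$ line by line, and write $\tau_h=\Delta_{hn}Z$. Integrating \eqref{eq_density} over all lines gives
\[
\nu_\delta(g)=\int_0^1g(\lambda)\int_\R e^{-2\pi i\delta h}\kappa_\lambda(h)\,dh\,d\lambda,
\]
where
\[
\kappa_\lambda(h)=\frac1{2\pi^2h}\int_{X\cap(X-hn)}e^{iu(\lambda)\tau_h}\sinh(\pi\tau_h)\,dy .
\]
Fubini's theorem applies because $X$ is bounded and the integral of the right-hand side of \eqref{eq_sinh} over all lines is at most $p|h|+\sqrt{2|X|p|h|}$. For real $u$ and $\tau$,
\[
|e^{iu\tau}-1|\,|\sinh\pi\tau|\leq\min\{2,|u\tau|\}\,|\sinh\pi\tau|\lesssim(1+|u|)(\cosh\pi\tau-1).
\]
Since $u(1/2)=0$, integrating \eqref{eq_zyg} over all lines gives
\[
|\kappa_\lambda(h)-\kappa_{1/2}(h)|\lesssim(1+|u(\lambda)|)\,\frac{|X\triangle(X+hn)|}{|h|}\leq(1+|u(\lambda)|)\,p .
\]
If $\int_0^1g=0$, then
\[
\int_\R\psi(\delta)\nu_\delta(g)\,d\delta=\int_0^1g(\lambda)\int_\R\widehat\psi(h)\big(\kappa_\lambda(h)-\kappa_{1/2}(h)\big)\,dh\,d\lambda,
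\]
and (a) follows.

For (b), fix a smooth $\psi_0\geq0$, supported in $\{c/2\leq|\delta|\leq3\}$ and equal to $1$ on $\{c\leq|\delta|\leq2\}$. Let $\psi=\psi_0(\cdot/r)$, so that $\Vert\widehat\psi\Vert_{L^1}$ does not depend on $r$. Let $\bar g=\int_0^1g\leq\norm{g}_*$. We bound $\int\psi(\delta)\nu_\delta(g-\bar g)\,d\delta$ by (a), and $\bar g\int\psi(\delta)\nu_\delta(1)\,d\delta$ by \eqref{eq_mass}.
\end{proof}

\subsection{A comparison lemma}

\begin{lemma}\label{lem_comp}
Let $H=\{\zeta:\zeta\cdot n\geq0\}$, and let $v$ be a unit vector with $v\cdot n\geq c>0$. Let $r>0$ and $0<\varepsilon\leq c/4$, and let $G$ be a measurable set with
\begin{equation}\label{eq_flat}
G\triangle H\subseteq\{|\zeta\cdot n|\leq\varepsilon r\}\cup\{|\zeta|\geq r/\varepsilon\}.
\end{equation}
Then, for every polynomial $q$ of degree at most $\ell$,
\[
\int_{r\leq|s|\leq2r}\abs{\nu^G_{sv}(q)-\nu^H_{sv}(q)}ds\leq C^{\ell+1}\varepsilon^{1/4}\,p\,\max_{[0,1]}|q| ,
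\]
where $C$ depends only on $d$ and $c$.
\end{lemma}

\begin{proof}
In this proof, constants depend on $d$ and $c$, and $C$ may change from line to line. By M.~Riesz's theorem, applied on lines, the Fourier projection onto any half-space is bounded on $L^4$ and on $L^{4/3}$, with an absolute constant.

\textbf{Step 1}. Passing to complements and reversing $n$ and $v$ exchanges the two signs of $s$. So it suffices to consider $\eta=sv$ with $-2r\leq s\leq-r$. Then $\eta\cdot n\leq-cr$ and $|\eta|\leq2r$, and \eqref{eq_flat} gives $\dist(\eta,G\cup H)\geq cr/2$.

Let $D=G\triangle H$. We have $T_G^j-T_H^j=\sum_{k<j}T_G^{j-1-k}(T_G-T_H)T_H^k$ and $|\one_G-\one_H|=\one_D$. Hence
\[
\abs{\langle(T_G^j-T_H^j)e_\eta,e_\eta\rangle}\leq\sum_{k=0}^{j-1}\Vert Q_DT_H^ke_\eta\Vert_2\,\Vert Q_DT_G^{j-1-k}e_\eta\Vert_2 .
\]
The last factor equals $\norm{Q_De_\eta}_2$ if $k=j-1$, and is at most $\norm{Q_Ge_\eta}_2$ otherwise. In both cases it is $\lesssim(p/r)^{1/2}$, by \eqref{eq_far}. We will show that
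\begin{equation}\label{eq_goal}
\int_{-2r}^{-r}\Vert Q_DT_H^ke_{sv}\Vert_2^2\,ds\leq C^{k+1}\varepsilon^{1/2}p,\qquad k\geq0 .
\end{equation}
By the Cauchy--Schwarz inequality, this gives
\[
\int_{-2r}^{-r}\abs{\langle(T_G^j-T_H^j)e_{sv},e_{sv}\rangle}ds\leq C^j\varepsilon^{1/4}p,\qquad j\geq1 .
\]
Expanding $q$ in the Chebyshev polynomials of $[0,1]$ shows that the coefficients of $\lambda(1-\lambda)q(\lambda)$ are bounded by $C^{\ell+1}\max_{[0,1]}|q|$. So \eqref{eq_goal} implies the lemma. We prove \eqref{eq_goal} with $D$ replaced by each of the two sets on the right of \eqref{eq_flat}.

\textbf{Step 2}. Consider the set $\{|\zeta|\geq r/\varepsilon\}$. Let $F_k=e^{-2\pi i\eta\cdot x}\,T_H^ke_\eta$ and $Q'=Q_{H-\eta}$, so that
\[
F_0=\one_X,\qquad F_{k+1}=\one_X\,Q'F_k .
\]
Fix a Schwartz function $\varphi$ on $\R^d$ with integral $1$ and with $\widehat\varphi$ supported in $\{|\zeta|<c\}$. Let $\varphi_r=r^d\varphi(r\,\cdot)$. Then $Q'(\one_X*\varphi_r)=0$. Since $\norm{\Delta_h\one_X}_4\leq(p|h|)^{1/4}$, Minkowski's inequality gives
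\[
\norm{Q'F_0}_4\lesssim\norm{\one_X-\one_X*\varphi_r}_4\lesssim(p/r)^{1/4}.
\]
By induction, $\norm{Q'F_k}_4\leq C^{k+1}(p/r)^{1/4}$. The operator $Q'$ commutes with $\Delta_h$, so the product rule for differences yields
\[
\norm{\Delta_hF_{k+1}}_2\leq\norm{\Delta_hF_k}_2+\norm{\Delta_h\one_X}_4\norm{Q'F_k}_4 .
\]
Starting from $\norm{\Delta_hF_0}_2^2\leq p|h|$, we obtain
\[
\norm{\Delta_hF_k}_2^2\leq C^{k+1}\varepsilon^{1/2}p/r,\qquad|h|\leq2\varepsilon/r .
\]
If $|\zeta|\geq r/\varepsilon$, then $|\zeta-\eta|\geq r/(2\varepsilon)$. Thus \eqref{eq_tail}, applied to $F_k$, gives
\[
\Vert Q_{\{|\zeta|\geq r/\varepsilon\}}T_H^ke_\eta\Vert_2^2\leq C^{k+1}\varepsilon^{1/2}p/r .
\]
Integrating in $s$ gives the required bound.

\textbf{Step 3}. Consider the slab $\{|\zeta\cdot n|\leq\varepsilon r\}$. All operators now act on lines parallel to $n$. We work on one such line, with $Y$, $P$, $Q$ and $e_\delta$ as in the proof of Lemma \ref{lem_half}. Let $A=Q_{[-\varepsilon r,\varepsilon r]}(PQ)^k$, acting on $L^2(\R)$. After the substitution $\delta=s\,v\cdot n$, the contribution of this line is at most $c^{-1}\int_{-2r}^{-cr}\norm{Ae_\delta}_2^2d\delta$.

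Fix a Schwartz function $\psi$ on $\R$ such that $\widehat\psi$ is supported in $[-3,-c/2]$ and equals $1$ on $[-2,-c]$. Let $\psi_r=r\psi(r\,\cdot)$. Then
\[
\one_Y\psi_r(\cdot-y)=\int\widehat\psi(\delta/r)e^{-2\pi i\delta y}e_\delta\,d\delta .
\]
Both $Q$ and $Q_{[-\varepsilon r,\varepsilon r]}$ annihilate $\psi_r(\cdot-y)$, and hence so does $A$. Plancherel's theorem in the variable $y$ therefore gives
\[
\int_{-2r}^{-cr}\norm{Ae_\delta}_2^2d\delta\leq\int_\R\norm{Ab_y}_2^2dy,\qquad
b_y:=\big(\one_Y-\one_Y(y)\big)\psi_r(\cdot-y).
\]
By the H\"older and Hausdorff--Young inequalities, $\Vert Q_{[-\varepsilon r,\varepsilon r]}f\Vert_2^2\leq(2\varepsilon r)^{1/2}\norm{f}_{4/3}^2$. Using Riesz's theorem, and then H\"older's inequality again,
\begin{align*}
\norm{Ab_y}_2^2&\leq C^{k+1}(\varepsilon r)^{1/2}\norm{b_y}_{4/3}^2\\
&\leq C^{k+1}(\varepsilon r)^{1/2}\norm{\psi_r}_2\int_\R|\one_Y(y+h)-\one_Y(y)|^2\,|\psi_r(h)|\,dh .
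\end{align*}
Here $\norm{\psi_r}_2\lesssim r^{1/2}$. We integrate in $y$ and then over all lines. The result is at most
\[
C^{k+1}\varepsilon^{1/2}r\int_\R|X\triangle(X+hn)|\,|\psi_r(h)|\,dh\lesssim C^{k+1}\varepsilon^{1/2}p .
\]
This proves \eqref{eq_goal}.
\end{proof}

\subsection{An approximation lemma}

For $0<t<1$, write $f_t(\lambda)=\lambda(1-\lambda)g_t(\lambda)$. Then
\begin{equation}\label{eq_gt}
g_t(\lambda)=\min\Big\{\frac{1-t}{1-\lambda},\frac t\lambda\Big\},\qquad0\leq g_t\leq1,\qquad\int_0^1g_t=\mathcal{E}(t).
\end{equation}
We use the following theorem of Ganelius \cite{Ganelius}. Let $\Phi$ be real, $2\pi$-periodic and absolutely continuous, and suppose that $\Phi'$ has total variation $\mathrm{Var}(\Phi')<\infty$ over a period. Then, for each $\ell\geq1$, there are trigonometric polynomials $\Phi_-\leq\Phi\leq\Phi_+$ of degree at most $\ell$ such that
\[
\int_0^{2\pi}(\Phi_+-\Phi_-)\leq C\,\mathrm{Var}(\Phi')\,\ell^{-2},
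\]
with an absolute constant $C$.

\begin{lemma}\label{lem_approx}
For $0<t<1$ and $\ell\geq1$, there are polynomials $q_\pm$ of degree at most $\ell$ with $q_-\leq g_t\leq q_+$ on $[0,1]$ and
\[
\max_{[0,1]}|q_\pm|\lesssim1,\qquad\norm{q_+-q_-}_*\lesssim\ell^{-5/4}.
\]
The constants are absolute.
\end{lemma}

\begin{proof}
Since $g_{1-t}(\lambda)=g_t(1-\lambda)$, we may assume $t\leq1/2$. Let $t_0=\frac12\ell^{-4/3}$.

Suppose that $t\geq t_0$, and let $\Phi(\theta)=g_t(\sin^2(\theta/2))$. A period of $\Phi$ consists of two arcs, on which $\Phi$ equals $(1-t)/\cos^2(\theta/2)$ and $t/\sin^2(\theta/2)$, respectively. On each arc, $\Phi$ is convex and $|\Phi'|\leq t^{-1/2}$. So $\mathrm{Var}(\Phi')\lesssim\ell^{2/3}$, and Ganelius' theorem provides $\Phi_\pm$ with $\int(\Phi_+-\Phi_-)\lesssim\ell^{-4/3}$. Taking even parts, we may write $\Phi_\pm(\theta)=q_\pm(\sin^2(\theta/2))$, where $q_\pm$ have degree at most $\ell$.

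Under the substitution $\lambda=\sin^2(\theta/2)$ we have $d\lambda=\sqrt{\lambda(1-\lambda)}\,d\theta$, and $(1+|u(\lambda)|)\sqrt{\lambda(1-\lambda)}$ is bounded. Hence $\norm{q_+-q_-}_*\lesssim\ell^{-4/3}$. Bounding each Fourier coefficient by the $L^1$ norm gives $\max(\Phi_+-\Phi_-)\lesssim\ell\cdot\ell^{-4/3}\leq1$, and so $|q_\pm|\lesssim1$ on $[0,1]$.

If $t<t_0$, then $0\leq g_t\leq2g_{t_0}$. We take $q_-=0$, and let $q_+$ be twice the majorant just constructed for $g_{t_0}$. Since $g_{t_0}(\lambda)\leq\min\{1,t_0/\lambda\}$,
\[
\norm{q_+}_*\lesssim\norm{g_{t_0}}_*+\ell^{-4/3}\lesssim t_0\log^2(1/t_0)+\ell^{-4/3}\lesssim\ell^{-5/4}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem_key}}

Constants may now depend on $d$, $M$ and $\alpha$. The cases $t=0$ and $t=1$ are trivial. For $0<t<1$, let $g=g_t-\mathcal{E}(t)$, so that $|g|\leq1$ and $\int_0^1g=0$. By \eqref{eq_trace} and \eqref{eq_gt}, we have to prove that
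\begin{equation}\label{eq_final}
\abs{\int_{\R^d}\nu_\eta^B(g)\,d\eta}\lesssim p .
\end{equation}

\textbf{Step 1}. We localize near $\partial B$. By the first inequality in \eqref{eq_mass}, the identity in \eqref{eq_far}, and \eqref{eq_tail},
\[
\int_{\dist(\eta,\partial B)\geq1/(8M)}\nu^B_\eta(1)\,d\eta\leq2|B|\int_{|\zeta|\geq1/(8M)}|\widehat{\one_X}(\zeta)|^2d\zeta\lesssim p .
\]
Cover $\partial B$ by $O(1)$ balls of radius $1/(8M)$ centered on $\partial B$. Choose smooth functions $\chi_i\geq0$, supported in the concentric balls of radius $1/(2M)$ and with $C^2$ norms $O(1)$, such that $\sum_i\chi_i\leq1$, with equality within distance $1/(8M)$ of $\partial B$. It suffices to prove \eqref{eq_final} with one such factor $\chi$ inserted in the integral.

We use the coordinates attached to the center of that ball. Let $v$ be the last coordinate vector, and write
\[
\eta=\xi_y+sv,\qquad\xi_y=(y,\gamma(y)),\qquad d\eta=ds\,dy .
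\]
Let $c=(1+M^2)^{-1/2}$. On the support of $\chi$ we have $|y|\leq1$, $|s|\leq1$ and
\begin{equation}\label{eq_dist}
\dist(\eta,\partial B)\geq\min\{c|s|,1/(2M)\}\gtrsim|s| .
\end{equation}
For almost every $y$, the epigraph of $\gamma$ has a tangent half-space
\[
H_y=\{\zeta:(\zeta-\xi_y)\cdot n_y\geq0\},\qquad|n_y|=1,\quad v\cdot n_y\geq c .
\]

\textbf{Step 2}. Fix such a $y$. As a function of $\delta=s\,v\cdot n_y$, the cutoff $\chi(\xi_y+sv)$ is supported in $[-1,1]$ and has $C^2$ norm $O(1)$. Its Fourier transform thus has $L^1$ norm $O(1)$, and Lemma \ref{lem_half}(a) gives
\[
\abs{\int_\R\chi(\eta)\nu_\eta^{H_y}(g)\,ds}\lesssim p .
\]
It follows that
\begin{equation}\label{eq_fiber}
\abs{\int_\R\chi(\eta)\nu_\eta^{B}(g)\,ds}\lesssim p+\sum_{j\geq1}J_j(y),
\end{equation}
where
\[
J_j(y):=\int_{2^{-j}\leq|s|\leq2^{1-j}}\chi(\eta)\abs{\nu^B_\eta(g)-\nu_\eta^{H_y}(g)}ds .
\]
By \eqref{eq_mass} and \eqref{eq_dist}, we always have
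\begin{equation}\label{eq_trivial}
J_j(y)\lesssim p .
\end{equation}

\textbf{Step 3}. We improve \eqref{eq_trivial} for most $y$. Let $r=2^{-j}$ and $\varepsilon=r^{\alpha/4}$. Choose $j_0=O(1)$ such that $\varepsilon\leq c/4$ and $r/\varepsilon+2r<1/(2M)$ for all $j\geq j_0$. For these $j$, let
\[
E_j=\{|y|\leq1:\ \beta(y,r/\varepsilon)>\varepsilon r\}.
\]
By \eqref{eq_beta} and Chebyshev's inequality,
\begin{equation}\label{eq_bad}
|E_j|\leq Mr^\alpha\varepsilon^{-2-\alpha}\leq M\,2^{-\alpha j/4}.
\end{equation}

Suppose that $j\geq j_0$, $y\notin E_j$ and $J_j(y)\neq0$. Then $\xi_y$ is within distance $2r$ of the support of $\chi$, so the ball of radius $r/\varepsilon$ about $\xi_y$ lies in $\{|\xi|<1/M\}$. Inside that ball, $B\triangle H_y$ lies between the graph of $\gamma$ and its tangent plane, hence within distance $\varepsilon r$ of the plane. Thus Lemma \ref{lem_comp} applies to $G=B-\xi_y$ and $H=H_y-\xi_y$.

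Take $q_\pm$ from Lemma \ref{lem_approx}, and let $\widetilde q_\pm=q_\pm-\mathcal{E}(t)$. Since $\widetilde q_-\leq g\leq\widetilde q_+$ and both measures are positive,
\[
\abs{\nu_\eta^B(g)-\nu_\eta^{H_y}(g)}\leq\nu_\eta^{H_y}(q_+-q_-)+\sum_\pm\abs{\nu_\eta^B(\widetilde q_\pm)-\nu_\eta^{H_y}(\widetilde q_\pm)} .
\]
We integrate in $s$, using Lemma \ref{lem_half}(b) for the first term and Lemma \ref{lem_comp} for the others. For every $\ell\geq1$, this gives
\[
J_j(y)\lesssim p\,\big(\ell^{-5/4}+C^{\ell+1}2^{-\alpha j/16}\big).
\]
Fix $a>0$ with $C^a\leq2^{\alpha/32}$, and take $\ell=\lceil aj\rceil$. Then $J_j(y)\lesssim p\,j^{-5/4}$.

Combining this bound with \eqref{eq_fiber}, \eqref{eq_trivial} and \eqref{eq_bad}, and integrating over $|y|\leq1$, we obtain
\[
\abs{\int_{\R^d}\chi(\eta)\nu^B_\eta(g)\,d\eta}\lesssim p\Big(j_0+\sum_{j\geq j_0}\big(j^{-5/4}+2^{-\alpha j/4}\big)\Big)\lesssim p .
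\]
None of the constants depends on $t$ or on $X$. This proves \eqref{eq_final}. \qed

\end{document}
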